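\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newenvironment{proofof}[1]{\par\medskip\noindent\textsc{Proof of #1.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Logistic regression can sort: worst-case fluctuations of ridge-regularized minimizers with independent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y$ minimize $\frac1n\sum_{i=1}^n h_i(x_i^\top y)+\frac\lambda2\|y\|^2$, for convex losses whose first three derivatives are bounded by $1$ and a data matrix $X$ with $\|X\|\le\sqrt n$. If $X$ is Lipschitz concentrated, the observations of $Y$ have fluctuations $O(n^{-1/2})$, with a constant polynomial in $1/\lambda$. We study what remains of this result when the columns of $X$ are only independent. Linear and smooth observations keep the rate $n^{-1/2}$, but the worst-case constant becomes $\exp(\lambda^{-1/2+o(1)})$. For $\lambda=(\log n)^{-a}$, the worst-case standard deviation of a linear observation is $n^{-1/2+o(1)}$ if $0<a<2$ and $n^{-1/4+o(1)}$ if $a>2$. The lower bound is a logistic regression whose minimizer executes a sorting network and whose only randomness consists of independent signs in one feature. We also give an i.i.d.\ example with fluctuations $n^{-1/4}$ for $\lambda\le(\log n)^{-7}$. Finally, if $\lambda\le1/10$ is fixed and the third derivatives are only bounded by $M$, the worst-case constant is $\exp((\log M)^{2+o(1)})$.
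\end{abstract}

\end{frontmatter}
\tableofcontents

\section*{Introduction}

Logistic regression and many robust estimators are defined as the solution $Y$ to a problem
\begin{align}\label{eq:erm}
\text{Minimize:}\quad \frac1n\sum_{i=1}^n h_i(x_i^\top y)+\frac\lambda2\|y\|^2,\qquad y\in\R^p .
\end{align}
When $p$ is comparable to $n$, $Y$ is generally far from its mean, and deterministic predictions of its performance rest on the concentration of its observations $f(Y)$. \citet{Lou20} obtains this concentration at scale $n^{-1/2}$, for convex losses with three bounded derivatives, from the hypothesis that every $1$-Lipschitz function $g$ of $X=(x_1,\dots,x_n)$ satisfies
\begin{align}\label{eq:conc}
\forall t>0:\quad \Pb\left(|g(X)-\E[g(X)]|\ge t\right)\le Ce^{-ct^2}.
\end{align}
The constants produced by this method are polynomial in $1/\lambda$. Hypothesis \eqref{eq:conc} fails, however, for the simplest discrete data, such as independent signs. We ask how far the conclusion extends without it.

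The closest results we know keep a hypothesis of the same nature. \citet{Lou26} proves $\Var(u^\top Y)=O(1/n)$ and a central limit theorem for independent columns satisfying a Poincar\'e inequality. \citet{ElK18} assumes concentrated predictors, up to a scalar factor. \citet{LBE18} allow a fixed design under regularity conditions, with errors that are smooth images of Gaussian variables. The leave-one-out method used in these works replaces the effect of one sample by a Newton step; see also \citet{RM20} and \citet{RH26}. On sparse designs, where one sample can move other scores by a constant, this step need not be accurate. Uniform stability \citep{BE02} requires no distributional hypothesis, but here it only says that one sample moves $Y$ by $O(1/(\lambda\sqrt n))$. The bounded differences inequality then gives fluctuations $O(1/\lambda)$, which do not tend to zero.

We show that independence and a bound on $\|X\|$ suffice for smooth observations, at the price of a constant exponential in $\lambda^{-1/2}$, up to logarithms in the exponent. Our main result is that this price cannot be avoided, even for logistic regression. The exponent has the same origin in both directions. Problem \eqref{eq:erm} is solved by about $\lambda^{-1/2}$ accelerated gradient steps, and conversely its solution can simulate a circuit of about that depth. Depth $O(\log n)$ is enough to sort, and sorting turns independent signs into a vector with large linear fluctuations.

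\section{Main results}

\subsection{General losses}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $C,c>0$ for numerical constants. Throughout, $0<\lambda\le1$ and $M\ge1$.

\begin{assumption}\label{a:ind}
The columns of $X\in\mathcal M_{p,n}$ are independent.
\end{assumption}
\begin{assumption}\label{a:norm}
$\|X\|\le\sqrt n$ almost surely.
\end{assumption}
\begin{assumption}\label{a:loss}
The $h_i:\R\to\R$ are convex and $\mathcal C^3$, with $|h_i'|\le1$, $h_i''\le1$ and $|h_i'''|\le M$.
\end{assumption}

Let $S_n(\lambda,M)$ be the supremum of $\sqrt{n\Var(u^\top Y)}$ over all $p\le n$, all unit vectors $u$, and all data and losses satisfying these assumptions. Let $S_\infty\equiv\sup_nS_n$ and, for a large enough numerical constant $C$,
\begin{align*}
\Gamma\equiv\exp\left(\frac{C}{\sqrt\lambda}\log^2\frac{2M}{\lambda}\right).
\end{align*}

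\begin{theorem}\label{t:upper}
Under Assumptions~\ref{a:ind}--\ref{a:loss}, in any dimension $p$, for any $f:\R^p\to\R$ such that $f$ and $\nabla f$ are $1$-Lipschitz:
\begin{align*}
\forall t>0:\quad\Pb\left(|f(Y)-\E[f(Y)]|\ge t\right)\le2e^{-nt^2/\Gamma^2}.
\end{align*}
Moreover, $S_n(\lambda,M)\le\min(\Gamma,Cn^{1/4}/\lambda)$.
\end{theorem}

This covers linear observations, and also the test risk $f(y)=\E[h_1(x^\top y)]$ whenever $\|\E[xx^\top]\|\le1$. It does not extend to all Lipschitz observations (Remark~\ref{r:lip}). The theorem follows from a deterministic inequality on the influences of the samples.

\begin{proposition}\label{p:jack}
Under Assumption~\ref{a:loss}, let $X,X'\in\mathcal M_{p,n}$ satisfy $\|X\|,\|X'\|\le\sqrt n$, and let $Y^{(i)}$ solve \eqref{eq:erm} with $x_i$ replaced by $x_i'$. For any unit vector $u$:
\begin{align*}
\sum_{i=1}^n\left(u^\top(Y^{(i)}-Y)\right)^2\le\frac{\Gamma^2}{n}.
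\end{align*}
\end{proposition}

The third derivative plays no role in concentration under \eqref{eq:conc} (Lemma~\ref{l:lip}). Under independence alone it has to be bounded, and the dependence on its bound is not polynomial.

\begin{theorem}\label{t:third}
There is a numerical constant $M_0$ such that, for $\lambda\le1/10$ and $M\ge M_0$:
\begin{align*}
S_\infty(\lambda,M)\ge\exp\left(\frac{c\log^2M}{\log\log M}\right).
\end{align*}
\end{theorem}

\subsection{The case of the logistic regression}

In the next two theorems $h_i(t)=\log(1+e^{-t})$, which satisfies Assumption~\ref{a:loss} with $M=1$. As usual, $x_i$ is the feature vector multiplied by its label.

\begin{theorem}\label{t:logistic}
There are numerical constants $c,\lambda_0,n_0>0$ with the following property. Given $\lambda\le\lambda_0$ and $n\ge n_0$, set
\begin{align*}
G\equiv\min\left(\exp\left(\frac{c}{\sqrt\lambda\,\log(1/\lambda)}\right),\ n^{1/4}\right).
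\end{align*}
There exist $m,p\le n$, a unit vector $u$, a deterministic $X_0\in\mathcal M_{p,n}$ and $\theta\in[-\frac12,\frac12]$ such that the matrices
\begin{align*}
X=X_0+\theta\sum_{j=1}^m\eps_j\,e_1e_j^\top,\qquad\eps\in[-1,1]^m,
\end{align*}
satisfy $\|X\|\le\sqrt n$, have at most five nonzero entries per column, and:
\begin{itemize}
\item if the $\eps_j$ are independent and uniform on $\{-1,1\}$, each of the events $\{\sqrt n\,u^\top Y\ge G\}$ and $\{\sqrt n\,u^\top Y\le-G\}$ has probability at least $1/4$;
\item if they are independent and uniform on $[-1,1]$, then $\sqrt{n\Var(u^\top Y)}\le\lambda^{-2}$.
\end{itemize}
\end{theorem}

With signs, $X$ satisfies \eqref{eq:conc} for all linear and all convex $1$-Lipschitz functions \citep{Tal95}. Each column also satisfies it for all $1$-Lipschitz functions, since it takes at most two values, at distance at most $1$. These weakenings of \eqref{eq:conc} therefore do not give a polynomial constant, even when they are combined with Assumptions~\ref{a:ind}--\ref{a:loss}. The three theorems immediately give the following.

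\begin{corollary}\label{c:main}
\begin{enumerate}
\item $S_\infty(\lambda,1)=\exp(\lambda^{-1/2+o(1)})$ as $\lambda\to0$.
\item For $\lambda=(\log n)^{-a}$, $S_n(\lambda,1)$ equals $n^{o(1)}$ if $0<a<2$ and $n^{1/4+o(1)}$ if $a>2$.
\item For fixed $\lambda\le1/10$, $S_\infty(\lambda,M)=\exp((\log M)^{2+o(1)})$ as $M\to\infty$.
\end{enumerate}
The first two statements remain true if the supremum is restricted to the logistic loss.
\end{corollary}

The columns in Theorem~\ref{t:logistic} have different laws, and their means do not satisfy the bound $\|\E[x_i]\|=O(1)$ that \citet{Lou20} assumes for \eqref{eq:erm}. The anomaly also occurs for i.i.d.\ samples with bounded second moment matrix. For this we need a smaller $\lambda$, and the columns are no longer concentrated.

\begin{theorem}\label{t:iid}
For all large $n$ and all $\lambda\le(\log n)^{-7}$, there are $p\le n$, a unit vector $u$ and i.i.d.\ vectors $x_1,\dots,x_n\in\R^p$ such that $\|\E[x_1x_1^\top]\|\le1$, $\Pb(\|X\|\le\sqrt n)=1-o(1)$, and each of the events $\{u^\top Y\ge n^{-1/4}\}$ and $\{u^\top Y\le-n^{-1/4}\}$ has probability at least $1/4$.
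\end{theorem}

We do not determine the logarithmic factors hidden in the exponents of Corollary~\ref{c:main}, nor the case $a=2$, and we do not claim that the exponent $7$ is optimal.

Section~\ref{s:tools} collects the tools and Section~\ref{s:upper} proves the upper bounds. Section~\ref{s:sort} constructs the logistic examples and Section~\ref{s:third} proves Theorem~\ref{t:third}.

\section{Framework and classical tools}\label{s:tools}

Besides the inequalities of Chernoff and McDiarmid, we use five published results.
\begin{itemize}
\item[(F1)] \emph{Schur test.} If the rows of a matrix have $\ell^1$ norm at most $\alpha$ and its columns have $\ell^1$ norm at most $\alpha'$, its spectral norm is at most $\sqrt{\alpha\alpha'}$.
\item[(F2)] \emph{Efron--Stein inequalities} \citep{BLM03}. Let $Z$ be a function of $n$ independent variables. If $Z_i$ does not depend on the $i$-th variable, then $\Var(Z)\le\E\sum_i(Z-Z_i)^2$. If $Z^{(i)}$ is obtained by resampling the $i$-th variable and $\sum_i(Z-Z^{(i)})^2\le V$ almost surely, then $\Pb(|Z-\E[Z]|\ge t)\le2e^{-t^2/4V}$.
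\item[(F3)] \emph{Hamming concentration} \citep[Section~2.1]{Tal95}. In a product of $n$ probability spaces, $\Pb(\mathcal A)\,\Pb(d_H(\cdot,\mathcal A)\ge k)\le e^{-k^2/n}$.
\item[(F4)] \emph{Nesterov's method} \citep[Theorem~3.18]{Bub15}. Let $\Phi$ be $\lambda$-strongly convex, with a $2$-Lipschitz gradient and minimizer $\delta$. Set $\delta_0=v_0=0$, $\delta_{k+1}=v_k-\frac12\nabla\Phi(v_k)$ and $v_{k+1}=\delta_{k+1}+\vartheta(\delta_{k+1}-\delta_k)$, where $\vartheta=\frac{\sqrt2-\sqrt\lambda}{\sqrt2+\sqrt\lambda}$. Then $\Phi(\delta_k)-\Phi(\delta)\le\frac{2+\lambda}2\|\delta\|^2e^{-k\sqrt{\lambda/2}}$.
\item[(F5)] \emph{Sorting networks} \citep{AKS83}. For every $m\ge2$, some fixed sequence of at most $C_0\log m$ layers of disjoint comparators $(a,b)\mapsto(\max(a,b),\min(a,b))$ sorts every vector of $\R^m$ in decreasing order.
\end{itemize}

Let $A\equiv X^\top/\sqrt n$, with rows $a_i^\top$. Then $w\equiv\sqrt n\,Y$ minimizes
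\begin{align*}
\Psi(w)\equiv\sum_{i=1}^nh_i(a_i^\top w)+\frac\lambda2\|w\|^2,
\end{align*}
and strong convexity gives
\begin{align}\label{eq:strong}
\forall w'\in\R^p:\quad\|w'-w\|\le\frac1\lambda\|\nabla\Psi(w')\|.
\end{align}
The first lemma is the mechanism of \citet{Lou20}, with the dependence on $\lambda$ made explicit.

\begin{lemma}\label{l:lip}
If the $h_i$ are convex with $|h_i'|,h_i''\le1$, the map $X\mapsto Y$ is $2/(\lambda^2\sqrt n)$-Lipschitz on $\{\|X\|\le\sqrt n\}$.
\end{lemma}
\begin{proof}
Let $A',w'$ correspond to $X'$, and write $h'(z)=(h_i'(z_i))_i$. Since $\lambda w'=-A'^\top h'(A'w')$, we have $\|w'\|\le\sqrt n/\lambda$ and
\begin{align*}
\|\nabla\Psi(w')\|&=\|A^\top h'(Aw')-A'^\top h'(A'w')\|\\
&\le\|A-A'\|(\sqrt n+\|w'\|)\le\frac2\lambda\|X-X'\|.
\end{align*}
We conclude with \eqref{eq:strong}.
\end{proof}

The examples will be built in their own scale and brought back to \eqref{eq:erm} by the following lemma, which is the substitution $y=Kv/\sqrt n$.

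\begin{lemma}\label{l:scale}
Let $B$ have rows $b_1^\top,\dots,b_n^\top$ and let $v$ minimize $\sum_ih_i(b_i^\top v)+\frac\mu2\|v\|^2$. Set $K=\sqrt{\mu/\lambda}$ and $x_i=\sqrt n\,b_i/K$. Then $\sqrt n\,Y=Kv$, and $\|X\|\le\sqrt n$ as soon as $\|B\|\le K$.
\end{lemma}

\section{Concentration of the solutions to convex problems under independence alone}\label{s:upper}

As in \citet{Lou20}, we control a finite iterate and then compare it with the fixed point. That paper needs a number of iterations logarithmic in the dimension. The next lemma lets us stop after a number of iterations that does not depend on the dimension.

\subsection{Spectral norm of the matrix of influences}

Let $\|Z\|_{\rm col}$ be the largest Euclidean norm of a column of $Z$, and let $Z^{\circ2}$ be its entrywise square.

\begin{lemma}\label{l:square}
$\|Z^{\circ2}\|\le\|Z\|_{\rm col}\|Z\|$.
\end{lemma}
\begin{proof}
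The column sums of $Z^{\circ2}$ are at most $\|Z\|_{\rm col}^2$ and its row sums are at most $\|Z\|^2$. Apply (F1).
\end{proof}

We also use the fact that $|Z_{ji}|\le Z'_{ji}$ for all $i,j$ implies $\|Z\|\le\|Z'\|$.

\begin{proofof}{Proposition~\ref{p:jack}}
Let $w^{(i)}=\sqrt n\,Y^{(i)}$, and let $W$ have columns $\delta_i=w^{(i)}-w$. We must show that $\|W\|\le\Gamma$. By optimality of $w^{(i)}$,
\begin{align*}
f_i\equiv\nabla\Psi(w^{(i)})=h_i'(a_i^\top w^{(i)})\,a_i-h_i'(a_i'^\top w^{(i)})\,a_i'.
\end{align*}
So $F\equiv(f_1,\dots,f_n)$ equals $A^\top D_1-A'^\top D_2$ for two diagonal matrices of norm at most $1$. Hence $\|F\|\le2$ and, by \eqref{eq:strong}, $\|W\|_{\rm col}\le2/\lambda$.

With $z=Aw$, write
\begin{align*}
h_j'(z_j+t)-h_j'(z_j)=h_j''(z_j)\,t+r_j(t),\qquad|r_j(t)|\le Mt^2/2.
\end{align*}
Let $r(Z)$ have entries $r_j(Z_{ji})$, and let $H=\nabla^2\Psi(w)$, so that $\lambda I\le H\le2I$. Then
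\begin{align}\label{eq:W}
HW+A^\top r(AW)=F.
\end{align}

The vector $\delta_i$ minimizes $\delta\mapsto\Psi(w+\delta)-f_i^\top\delta$. Running (F4) on these $n$ problems gives matrices $W_0=V_0=0$,
\begin{align*}
W_{k+1}&=(I-\tfrac12H)V_k-\tfrac12A^\top r(AV_k)+\tfrac12F,\\
V_{k+1}&=W_{k+1}+\vartheta(W_{k+1}-W_k).
\end{align*}
By (F4) and strong convexity,
\begin{align*}
\|W_k-W\|_{\rm col}\le4\lambda^{-3/2}e^{-k\sqrt\lambda/3}.
\end{align*}
Set $\Lambda=18M\lambda^{-3/2}$. It follows that $M\|W_k\|_{\rm col}\le\Lambda/3$ and $M\|V_k\|_{\rm col}\le\Lambda$ for every $k$. Lemma~\ref{l:square} gives $\|r(AV_k)\|\le\frac\Lambda2\|V_k\|$, so $\|W_1\|\le1$ and, for $k\ge1$,
\begin{align*}
\|W_{k+1}\|\le\left(1+\frac\Lambda4\right)\|V_k\|+1\le\Lambda\max(\|W_k\|,\|W_{k-1}\|)+1.
\end{align*}
By induction, $\|W_k\|\le1+\Lambda+\dots+\Lambda^{k-1}\le\Lambda^k$.

Now take $k=\lceil3\lambda^{-1/2}\log(8M\lambda^{-5/2})\rceil$, so that $\Delta\equiv W-W_k$ satisfies $M\|\Delta\|_{\rm col}\le\lambda/2$. Entrywise,
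\begin{align*}
|r(AW)|\le M(AW_k)^{\circ2}+M(A\Delta)^{\circ2}.
\end{align*}
Equation \eqref{eq:W} and Lemma~\ref{l:square} therefore yield
\begin{align*}
\lambda\|W\|\le2+\frac\Lambda3\|W_k\|+\frac\lambda2\left(\|W\|+\|W_k\|\right).
\end{align*}
Moving $\frac\lambda2\|W\|$ to the left gives $\|W\|\le\Lambda^{k+2}$. Finally, $(k+2)\log\Lambda\le C\lambda^{-1/2}\log^2(2M/\lambda)$.
\end{proofof}

\subsection{From the influences to the concentration of $Y$}

\begin{proofof}{Theorem~\ref{t:upper}}
Take for $X'$ an independent copy of $X$. Since $\|Y^{(i)}-Y\|\le2/(\lambda\sqrt n)$,
\begin{align*}
|f(Y^{(i)})-f(Y)|\le|\nabla f(Y)^\top(Y^{(i)}-Y)|+\frac2{\lambda^2n}.
\end{align*}
Proposition~\ref{p:jack} is deterministic, so it applies to the random direction $\nabla f(Y)$. It gives $\sum_i(f(Y^{(i)})-f(Y))^2\le(\Gamma+2\lambda^{-2})^2/n$. The tail bound follows from (F2), after enlarging the constant in $\Gamma$. The choice $X'=0$ and the first part of (F2) give $S_n\le\Gamma$.

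For the last bound, let two matrices of norm at most $\sqrt n$ differ in $k$ columns. Writing the gradient as we did for $f_i$ gives $\|\nabla\Psi(w')\|\le2\sqrt k$, so their minimizers satisfy $\|Y-Y'\|\le2\sqrt{k/n}/\lambda$. Apply (F3) to the sets of matrices of norm at most $\sqrt n$ on which $u^\top Y$ is at most, or at least, a median $\bar y$. We obtain
\begin{align*}
\Pb(|u^\top Y-\bar y|\ge t)\le4e^{-n\lambda^4t^4/16},
\end{align*}
and hence $S_n\le Cn^{1/4}/\lambda$.
\end{proofof}

\begin{remark}
For the variance, Assumption~\ref{a:norm} is only needed with high probability. When $X'=0$, \eqref{eq:strong} gives $\|Y^{(i)}-Y\|\le\|x_i\|/(\lambda n)$ for every $X$. Under Assumptions~\ref{a:ind} and~\ref{a:loss}, we thus have
\begin{align*}
\Var(u^\top Y)\le\frac{\Gamma^2}n+\frac1{\lambda^2n^2}\E\left[\|X\|_F^2\,\mathbf 1_{\|X\|>\sqrt n}\right].
\end{align*}
\end{remark}

\begin{remark}\label{r:lip}
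Take $\lambda=1$, $h_i(t)=-t$ and $x_i=\sqrt n\,\eps_ie_i$ with independent uniform signs, so that $Y=\eps/\sqrt n$. As is classical, the distance from $Y$ to $\{s/\sqrt n:s\in\{-1,1\}^n,\sum_is_i\le0\}$ fluctuates at scale $n^{-1/4}$. Some restriction on $f$ is therefore necessary in Theorem~\ref{t:upper}.
\end{remark}

\section{Logistic regressions that sort their random inputs}\label{s:sort}

Sorting networks were encoded in linear programs by \citet{Goe15}. Here we have no hard constraints, and each sample exerts a bounded force, so we need an encoding whose errors do not accumulate from layer to layer. We use one sample for each possible input of each gate, and arrange that exactly one sample per gate is active.

\subsection{From a comparator network to a convex problem}

Let $m$ be even. Consider a network with $T\ge1$ layers, in which each layer partitions $[m]$ into ordered pairs and applies to each pair a gate $g$, either the identity or the comparator. In both cases,
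\begin{align}\label{eq:gate}
\forall\xi,\xi'\in\{-1,1\}^2:\quad g(\xi)^\top g(\xi')\ge\xi^\top\xi'.
\end{align}
Given an input $s_0=\eps\in\{-1,1\}^m$, let $s_l\in\{-1,1\}^m$ be the state after $l$ layers. Set
\begin{align*}
\eta=\frac1{2T+1},\quad q_l=1-2l\eta,\quad D=\log\frac{200}\eta,\quad R=\frac{5D}\eta,\quad\mu=\frac1{16R^2}.
\end{align*}
Note that $q_0=1$, $q_T=\eta$, $D\ge6$ and $R\ge60T$.

The unknowns are an intercept $\beta$ and one variable $y_{l,j}$ for each $0\le l\le T$ and $j\in[m]$. Let $\mathcal L$ be the following family of at most $7mT$ linear forms, which does not depend on $\eps$:
\begin{itemize}
\item the \emph{gate forms} $(q_l+\eta)\,\xi^\top y_{l-1,\pi}-q_l\,g(\xi)^\top y_{l,\pi}-\eta\beta$, for each pair $\pi$ of layer $l$, with gate $g$, and each $\xi\in\{-1,1\}^2$;
\item the \emph{walls} $y_{l,j}-\beta$ and $-y_{l,j}-\beta$, for each $(l,j)$;
\item the \emph{loads} $y_{0,j}+2\beta$, for each $j$.
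\end{itemize}
With $\ell(t)=\log(1+e^t)$, consider
\begin{align*}
E(y,\beta)=\sum_{L\in\mathcal L}\omega_L\,\ell(L(y,\beta))+\sum_{j=1}^m\phi_j(y_{0,j},\beta)+\omega_0\,\ell\left(-\frac\beta R\right)+\frac\mu2\left(\|y\|^2+\bar n\beta^2\right).
\end{align*}
The functions $\phi_j$ carry the input. The weights $\omega_L$ will differ from $1$ only in the i.i.d.\ example.

\begin{proposition}\label{p:circuit}
Assume that the $\phi_j$ are convex and $\mathcal C^1$, and that:
\begin{itemize}
\item[(a)] $|\omega_L-1|\le\eta/100$ for all $L\in\mathcal L$;
\item[(b)] for $\beta\ge R$, the quantity $\eps_j\partial_y\phi_j(y,\beta)+1+\eps_j$ is at most $\eta/10$ at $y=\eps_j(\beta-D)$ and at least $-\eta/10$ at $y=\eps_j(\beta+D)$;
\item[(c)] $\bar n/2\le\omega_0\le\bar n$ and $16mT+\sum_j\|\partial_\beta\phi_j\|_\infty\le\bar n/(16R)$.
\end{itemize}
Then the minimizer of $E$ satisfies $R\le\beta\le9R$ and $|y_{l,j}-\beta s_{l,j}|\le D$ for all $(l,j)$.
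\end{proposition}

\begin{proof}
We have $\sum_L\omega_L|\partial_\beta L|\le16mT$. By (c), the equation $\partial_\beta E=0$ gives
\begin{align*}
\left|\mu\bar n\beta-\frac{\omega_0}R\,\ell'\left(-\frac\beta R\right)\right|\le\frac{\bar n}{16R}.
\end{align*}
If $\beta\le R$, the first term is at most $\bar n/(16R)$, while the second exceeds $\bar n/(8R)$ because $\ell'(-1)>1/4$. This is impossible, so $\beta>R$. The second term is then at most $\bar n/(2R)$, which gives $\beta\le9R$.

Fix this value of $\beta$ and consider the box $\mathcal B=\{y:|y_{l,j}-\beta s_{l,j}|\le D\text{ for all }l,j\}$. At the center of $\mathcal B$, the gate form with $\xi=s_{l-1,\pi}$ equals $\eta\beta\ge5D$. By \eqref{eq:gate}, the three other forms of the same gate are at most $\eta\beta(\xi^\top s_{l-1,\pi}-1)\le-5D$. A gate form moves by at most $4D$ from its central value. Hence, on all of $\mathcal B$:
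\begin{itemize}
\item the gate forms with $\xi=s_{l-1,\pi}$ and the loads are at least $D$;
\item the other gate forms and the walls $-s_{l,j}y_{l,j}-\beta$ are at most $-D$.
\end{itemize}
Since $e^{-D}=\eta/200$, the number $\omega_L\ell'(L)$ is within $\eta/50$ of $1$ when $L\ge D$, and within $\eta/50$ of $0$ when $L\le-D$.

Let us compute $s_{l,j}\partial E/\partial y_{l,j}$, with these numbers replaced by $1$ or $0$. At most nine of the listed forms contain $y_{l,j}$, each with a coefficient of modulus at most $1$, and the ridge term contributes at most $10\mu R\le\eta/25$. The total error is thus at most $\eta/4$.

The gate that reads $y_{l,j}$ contributes $q_{l+1}+\eta=q_l-\eta$. This formula also holds for $l=T$, where there is no such gate and $q_T-\eta=0$. For $l\ge1$, the gate that produces $y_{l,j}$ contributes $-q_l$. For $l=0$, the load contributes $\eps_j$ and $\phi_j$ contributes $-1-\eps_j$, up to the one-sided errors of (b), and the sum is again $-q_0$. In every case these contributions add up to $-\eta$.

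The remaining wall, $s_{l,j}y_{l,j}-\beta$, equals $-D$ and $D$ on the two faces of $\mathcal B$ associated with $(l,j)$. Therefore
\begin{align*}
s_{l,j}\frac{\partial E}{\partial y_{l,j}}&\le-\eta+\frac\eta4+\frac\eta{10}+\frac\eta{50}<0&&\text{if }s_{l,j}y_{l,j}=\beta-D,\\
s_{l,j}\frac{\partial E}{\partial y_{l,j}}&\ge1-\eta-\frac\eta4-\frac\eta{10}-\frac\eta{50}>0&&\text{if }s_{l,j}y_{l,j}=\beta+D.
\end{align*}
The minimum of $E(\cdot,\beta)$ over $\mathcal B$ is thus attained at an interior point. By strict convexity, this point is the global minimizer of $E(\cdot,\beta)$.
\end{proof}

Suppose now that the network sorts, and let $Z=\#\{j:\eps_j=1\}$, so that $s_{T,j}=1$ if and only if $j\le Z$. Given integers $1\le r\le z_0\le m-r$, let $u$ be the normalized indicator of the $2r$ variables $y_{T,j}$ with $z_0-r<j\le z_0+r$. Since $\beta-D\ge R/2$, Proposition~\ref{p:circuit} gives
\begin{align}\label{eq:readout}
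\pm(Z-z_0)\ge r\quad\Longrightarrow\quad\pm u^\top y\ge R\sqrt{r/2}.
\end{align}

\subsection{When only one feature is random}

\begin{proofof}{Theorem~\ref{t:logistic}}
Take $T=\lceil4C_0\log G\rceil$, and let $m$ be the smallest even integer with $m\ge(G/R)^4$. When $G$ is large, $R\le CT\log T\le C'c/\sqrt\lambda$, where $C'$ does not depend on $c\le1$. We first fix $c$ so that $32R\le1/\sqrt\lambda$. We then fix $\lambda_0$ and $n_0$ so that $G$ is large enough for this bound and for $16\le m\le2(G/R)^4$. In particular $m\le G^4$, so (F5) provides a sorting network with $T$ layers, completed with identity gates. Moreover,
\begin{align*}
320\,mTR\le640\,G^4T/R^3\le n.
\end{align*}

We use $n$ linear forms: the $m$ input forms $4\eps_j\beta-2y_{0,j}$, the forms of $\mathcal L$, and $\omega_0=n-m-|\mathcal L|\ge n/2$ copies of $-\beta/R$. Write them as $-b_i^\top v$ in the variable $v=(\sqrt n\,\beta,y)$, whose dimension is $m(T+1)+1\le n$. Then $\sum_ih_i(b_i^\top v)+\frac\mu2\|v\|^2$ is the function $E$ with
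\begin{align*}
\omega_L=1,\qquad\bar n=n,\qquad\phi_j(y,\beta)=\ell(4\eps_j\beta-2y).
\end{align*}
Condition (a) is trivial, and (c) holds because $20mT\le n/(16R)$. At the points of (b), the argument of $\ell$ has sign $\eps_j$ and modulus at least $D$, so (b) holds too.

For any $\eps\in[-1,1]^m$, the first column of $B$ has entries of modulus at most $4/\sqrt n$, hence norm at most $4$. In the rest of $B$, the rows have $\ell^1$ norm at most $4$ and the columns at most $10$. By (F1), $\|B\|^2\le16+40<64$. Since $K=\sqrt{\mu/\lambda}\ge8$, Lemma~\ref{l:scale} gives a matrix $X$ of the announced form, with $\theta=-4/K$.

For uniform signs, take $z_0=m/2$ and $r=\lceil\sqrt m/8\rceil$. The binomial variable $Z$ takes each value with probability at most $1/\sqrt m$, so $\Pb(|Z-z_0|<r)\le(2r-1)/\sqrt m\le1/2$. By symmetry, each of the events $\pm(Z-z_0)\ge r$ has probability at least $1/4$. On these events, \eqref{eq:readout} gives
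\begin{align*}
\pm\sqrt n\,u^\top Y\ge8R\sqrt{r/2}\ge2Rm^{1/4}\ge G.
\end{align*}

Finally, $\eps\mapsto\sqrt n\,u^\top Y$ is $\lambda^{-2}$-Lipschitz by Lemma~\ref{l:lip}. The uniform law on $[-1,1]^m$ has Poincar\'e constant $4/\pi^2<1$, which proves the second statement.
\end{proofof}

\begin{remark}
The input forms $\eps_j(4\beta-2y_{0,j})$ also satisfy (b). The same lower bound therefore holds for a fixed design in which $m$ labels are fair coins and the other labels are deterministic.
\end{remark}

\subsection{When the data are identically distributed}

We draw the forms of $\mathcal L$ so often that their multiplicities are almost deterministic, and the input forms so rarely that their presence is a random bit.

\begin{proofof}{Theorem~\ref{t:iid}}
Take $m=2\lfloor n/\log^7n\rfloor$, a sorting network with $T=\lceil C_0\log n\rceil$ layers, and $\nu=10^5\eta^{-2}\log n$. Thus $\nu$ is of order $\log^3n$ and $R$ is of order $\log n\log\log n$. Each sample is, independently:
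\begin{itemize}
\item a given form $L\in\mathcal L$, with probability $\nu/n$;
\item the $j$-th input form $2\nu(\beta-y_{0,j})$, with probability $1/(2n)$;
\item the $j$-th blank, which is the zero form, with probability $1/(2n)$;
\item the form $-\beta/R$, with the remaining probability, which is $1-o(1)$.
\end{itemize}
Let $N_L$, $N_j$ and $N_0$ count the occurrences of $L$, of the $j$-th input form and of $-\beta/R$. By Chernoff's inequality and a union bound, with probability $1-o(1)$,
\begin{align}\label{eq:good}
\max_L\left|\frac{N_L}\nu-1\right|\le\frac\eta{100},\quad\max_{j\in[m]}N_j\le\log n,\quad\sum_{j=1}^mN_j\le m,\quad N_0\ge\frac n2.
\end{align}

Put $\bar n=n/\nu$ and write the sampled forms as $-b_i^\top v$, where $v=(\sqrt{\bar n}\,\beta,y)$. Up to an additive constant, $\sum_ih_i(b_i^\top v)+\frac{\nu\mu}2\|v\|^2$ equals $\nu E$, with
\begin{align*}
\omega_L=\frac{N_L}\nu,\qquad\omega_0=\frac{N_0}\nu,\qquad\phi_j(y,\beta)=\frac{N_j}\nu\,\ell(2\nu(\beta-y)).
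\end{align*}
Set $\eps_j=1$ if $N_j\ge1$ and $\eps_j=-1$ otherwise. On the event \eqref{eq:good}, condition (a) holds, and so does (c), because $mT\nu R=o(n)$. Condition (b) is trivial when $N_j=0$. When $N_j\ge1$, it follows from $\partial_y\phi_j(\beta-D,\beta)\le-2+\eta/100$ and $\partial_y\phi_j(\beta+D,\beta)\ge-2e^{-2\nu D}\log n\ge-2$.

On the same event, bounding the first column of $B$ and the other columns separately gives
\begin{align*}
\|B\|^2\le\frac\nu n(4n+4\nu^2m)+80\nu+4\nu^2\log n\le5\nu^2\log n.
\end{align*}
The same computation with the expected counts bounds $\|\E[B^\top B]\|$ by $5\nu^2\log n$. For large $n$, we have $\lambda\le\log^{-7}n\le1/(80R^2\nu\log n)$, so the deterministic number $K=\sqrt{\nu\mu/\lambda}$ satisfies $K^2\ge5\nu^2\log n$. Lemma~\ref{l:scale} then gives i.i.d.\ columns with the announced norm bounds.

It remains to show that $Z$ fluctuates. Call $j$ \emph{free} if exactly one sample is the $j$-th input form or the $j$-th blank. The number $m'$ of free indices has mean at least $m/e$, and one sample changes it by at most $2$. By McDiarmid's inequality, $m'\ge m/4$ with probability $1-o(1)$. Condition on everything except the choices between input and blank at the free indices. Then $Z$ is a constant plus a $\mathrm{Bin}(m',1/2)$ variable, so it takes each value with probability at most $2/\sqrt m$ when $m'\ge m/4$.

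Let $z_0$ be an integer median of $Z$ and let $r=\lfloor\sqrt m/20\rfloor$. We obtain $\Pb(|Z-z_0|<r)\le1/5+o(1)$. Each event $\pm(Z-z_0)\ge r$ thus has probability at least $3/10-o(1)$, and in particular $r\le z_0\le m-r$. On its intersection with \eqref{eq:good}, \eqref{eq:readout} gives
\begin{align*}
\pm\sqrt n\,u^\top Y\ge KR\sqrt{r/2}\ge n^{1/4}
\end{align*}
for large $n$, because $K\ge\nu$ and $\sqrt r$ is of order $n^{1/4}\log^{-7/4}n$.
\end{proofof}

\section{When $\lambda$ is fixed and the third derivative is large}\label{s:third}

With $\lambda$ fixed, our circuit must lose amplitude at each layer, and a bound $M$ on the third derivatives allows only about $\log M$ layers. We compensate by sorting a power of $M$ bits at once in each layer.

\subsection{From a contractive fixed point equation to a convex problem}

The next lemma represents a contractive equation, with a possibly non-symmetric matrix, exactly as a problem of type \eqref{eq:erm}. It uses the parametrization of monotone graphs of \citet{Min62}, after a doubling that makes the matrix symmetric.

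\begin{lemma}\label{l:embed}
Let $\psi:\R^d\to\R^d$ act coordinatewise through smooth functions with $\psi_j(0)=0$, $|\psi_j'|\le1/2$ and $|\psi_j''|\le M'$. Let $P\in\mathcal M_{d,d}$ and $Q\in\mathcal M_{d,m}$ satisfy $\|P\|\le1/2$ and $\|Q\|\le1/6$. Assume that for each $s\in\{0,1\}^m$, the solution to $t=P\psi(t)+Qs$ satisfies $\|t\|_\infty\le1$.

Then there are $2d+m$ losses satisfying Assumption~\ref{a:loss} with $M=C(1+M')$, and a matrix $B$ with $2d$ fixed rows and $m$ rows $s_if_i^\top$, $f_i\in\R^{2d}$, such that $\|B\|\le\sqrt{10}$ and the minimizer $v$ of $\sum_ih_i(b_i^\top v)+\frac12\|v\|^2$ satisfies $\psi(t)=Ov$. The losses, the $f_i$ and the matrix $O$ do not depend on $s$, and $\|O\|\le3$.
\end{lemma}

\begin{proof}
The symmetric matrix
\begin{align*}
J=\frac12\begin{pmatrix}P+P^\top&P^\top-P\\P-P^\top&-P-P^\top\end{pmatrix}
\end{align*}
maps $(a,-a)$ to $(Pa,Pa)$ and $(a,a)$ to $(P^\top a,-P^\top a)$, so $\|J\|\le1/2$. With $\bar t=(t,t)$, $\bar\psi=(\psi,-\psi)$ and $\bar Qs=(Qs,Qs)$, we have $\bar t=J\bar\psi(\bar t)+\bar Qs$.

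Let $A$ be the positive square root of $3(I-J)(I+J)^{-1}$, so that $I\le A\le3I$. Set $z=\bar t-\bar\psi(\bar t)$ and $\alpha=(\bar t+\bar\psi(\bar t))/3$. Then
\begin{align*}
z+A^2\alpha=2(I+J)^{-1}\left(\bar t-J\bar\psi(\bar t)\right)=2(I+J)^{-1}\bar Qs.
\end{align*}
Hence $v=A^{-1}z$ satisfies $v+A\alpha=Fs$, where $F=(f_1,\dots,f_m)\equiv2A^{-1}(I+J)^{-1}\bar Q$ has norm at most $4\sqrt2/6<1$.

Define $\varphi_j:\R\to\R$ by $\varphi_j(x-\bar\psi_j(x))=(x+\bar\psi_j(x))/3$. At the point $x-\bar\psi_j(x)$,
\begin{align*}
\varphi_j'=\frac{1+\bar\psi_j'(x)}{3(1-\bar\psi_j'(x))}\in[0,1],\qquad|\varphi_j''|=\frac{2|\bar\psi_j''(x)|}{3(1-\bar\psi_j'(x))^3}\le6M'.
\end{align*}
Fix a smooth function $\chi$, equal to the identity on $[-\frac12,\frac12]$, with $|\chi|\le1$ and $0\le\chi'\le1$. Let $h_j'=\chi\circ\varphi_j$. These losses satisfy Assumption~\ref{a:loss} with $M=C(1+M')$, and $h_j'(z_j)=\alpha_j$ because $|\alpha_j|\le1/2$.

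The equation $v+A\alpha=Fs$ now says that $v$ minimizes
\begin{align*}
\sum_{j=1}^{2d}h_j((Av)_j)-\sum_{i=1}^ms_if_i^\top v+\frac12\|v\|^2.
\end{align*}
This has the required form, with the loss $x\mapsto-x$ on the last $m$ rows, and $\|B\|^2\le9+1$. Finally, $\psi(t)=\frac12(-I,I)Av$.
\end{proof}

\subsection{Sorting $k$ bits with one nonlinear layer}

\begin{lemma}\label{l:fourier}
For every prime $k$, there are matrices $U,V$ and a smooth coordinatewise map $\psi$, with $\|U\|\le\kappa\equiv C\sqrt{\log k}$, $\|V\|\le2$, $\psi_j(0)=0$, $|\psi_j'|\le1/2$ and $|\psi_j''|\le k^{3/2}$, such that $V\psi(Us)$ is the decreasing rearrangement of $s$ for every $s\in\{0,1\}^k$.
\end{lemma}

\begin{proof}
Let $Z=\sum_is_i$ and $\zeta=e^{2\mathrm i\pi/k}$. The unitary Fourier transform of the sorted vector $(\mathbf 1_{j\le Z})_{j\in[k]}$ equals $Z/\sqrt k$ at frequency $0$. At frequency $a\in[k-1]$ it equals $\rho_a(\zeta^{aZ}-1)$ up to a fixed phase, where, with $\bar a=\min(a,k-a)$,
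\begin{align*}
\frac1{2\sqrt k}\le\rho_a\equiv\frac1{\sqrt k\,|1-\zeta^{-a}|}\le\frac{\sqrt k}{4\bar a}.
\end{align*}
For $(x,y)\in(\mathbb Z/k\mathbb Z)^2$, define $c_{a,x,y}\in\R^k$ by
\begin{align*}
c_{a,x,y}(i)=\frac ak-\mathbf 1\{(xi+y)\bmod k\in\{0,\dots,a-1\}\}.
\end{align*}
Then $c_{a,x,y}^\top s=aZ/k$ modulo $1$. For uniform $(x,y)$, the residues $xi+y$ are uniform and pairwise independent, so $\sum_{x,y}c_{a,x,y}c_{a,x,y}^\top=a(k-a)I$.

For each $(a,x,y)$, give $U$ two rows equal to $\frac{2\pi\rho_a}kc_{a,x,y}^\top$, with the respective functions
\begin{align*}
t\mapsto\frac{\rho_a}{2k}\left(\cos\frac{kt}{\rho_a}-1\right)\qquad\text{and}\qquad t\mapsto\frac{\rho_a}{2k}\sin\frac{kt}{\rho_a}.
\end{align*}
Add one row $(1,\dots,1)/\sqrt k$, with the function $t\mapsto t/2$. The bounds on $\psi$ hold, and
\begin{align*}
\|U\|^2\le1+8\pi^2\sum_{a=1}^{k-1}\rho_a^2\,\frac{a(k-a)}{k^2}\le1+\frac{\pi^2}2\sum_{a=1}^{k-1}\frac1{\bar a}\le\kappa^2.
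\end{align*}
Sum each group of $k^2$ equal outputs with weight $2/k$, and double the last output. This linear map has norm $2$, and it returns $Z/\sqrt k$ together with the real and imaginary parts of each $\rho_a(\zeta^{aZ}-1)$. To obtain $V$, we restore the phases, invert the Fourier transform and take the real part. None of these operations increases the norm.
\end{proof}

\subsection{Fluctuations after $T$ layers}

Index $m=k^T$ bits $s_0$ by $[k]^T$. Let $s_l$ be obtained from $s_{l-1}$ by sorting every line in direction $l$.

\begin{lemma}\label{l:butterfly}
If $s_0$ is uniform on $\{0,1\}^m$, some unit vector $u_0$ satisfies $\Var(u_0^\top s_T)\ge\frac14(\sqrt k/6)^T$.
\end{lemma}

\begin{proof}
Let $g_j(x)=\Pb(\mathrm{Bin}(k,x)\ge j)$, and suppose first that the input bits are independent with mean $x$. The $k$ bits of a line sorted at step $l$ have the same law and depend on disjoint sets of inputs. Hence the entry $(j_1,\dots,j_T)$ of $s_T$ has mean $g_{j_T}\circ\dots\circ g_{j_1}(x)$. Let $\delta\in\R^m$ be the derivative of this mean vector at $x=1/2$. Differentiating the product measure shows that $\delta=4\Cov(s_T,Z)$, where $Z$ is the sum of the input bits. Since $\Var(Z)=m/4$, the Cauchy--Schwarz inequality gives $\Var(u_0^\top s_T)\ge\|\delta\|^2/(4m)$ for $u_0=\delta/\|\delta\|$.

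Now $g_j'(x)=k\,\Pb(\mathrm{Bin}(k-1,x)=j-1)$. By Chebyshev's inequality, this binomial law puts mass at least $3/4$ on at most $3\sqrt k$ integers. Thus $\sum_jg_j'(x)^2\ge k^{3/2}/6$ for every $x$. Applying the chain rule and summing over $j_T,\dots,j_1$, in this order, gives $\|\delta\|^2\ge(k^{3/2}/6)^T$.
\end{proof}

\begin{proofof}{Theorem~\ref{t:third}}
Choose a prime $k\in[M^{1/4}/2,M^{1/4}]$ and let $T=\lfloor\log k/\log(6\kappa)\rfloor$, which is of order $\log M/\log\log M$. Applying Lemma~\ref{l:fourier} to each line gives $s_l=V_l\psi(U_ls_{l-1})$, with $\|U_l\|\le\kappa$ and $\|V_l\|\le2$. Set
\begin{align*}
\gamma_l=k^{-1/2}(6\kappa)^{-l},\qquad t_l=\gamma_lU_ls_{l-1},\qquad\psi^{[l]}(t)=\gamma_l\psi(t/\gamma_l).
\end{align*}
Then $t_1=\gamma_1U_1s_0$ and $t_{l+1}=(6\kappa)^{-1}U_{l+1}V_l\psi^{[l]}(t_l)$. For $t=(t_1,\dots,t_T)$, this is an equation as in Lemma~\ref{l:embed}, with $\|P\|\le1/3$ and $\|Q\|\le1/6$. Each row of $U_l$ has at most $k$ nonzero entries, so $\|t_l\|_\infty\le\gamma_l\kappa\sqrt k\le1$. Since $\gamma_T\ge k^{-3/2}$, we may take $M'=k^3$, and $C(1+M')\le M$ for large $M$.

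Take $s_0$ uniform, and apply Lemmas~\ref{l:embed} and~\ref{l:scale} with $\mu=1$ and $K=\lambda^{-1/2}\ge\sqrt{10}$. This gives a problem with $p\le n$ that satisfies Assumptions~\ref{a:ind}--\ref{a:loss}. The vector $s_T=\gamma_T^{-1}V_T\psi^{[T]}(t_T)$ is the image of $\sqrt n\,Y$ under a fixed linear map of norm at most $6/(K\gamma_T)\le2k^{3/2}$. Lemma~\ref{l:butterfly} therefore yields
\begin{align*}
S_\infty(\lambda,M)\ge\frac1{4k^{3/2}}\left(\frac{\sqrt k}6\right)^{T/2}\ge\exp\left(\frac{c\log^2M}{\log\log M}\right)
\end{align*}
for $M\ge M_0$.
\end{proofof}

\end{document}
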